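# Sharp Limits of Vision-Guided Inference for Yield Quantiles from Noisy Crop Cuts

Claude

*Autonomous unpublished manuscript*

## Abstract

Prediction-powered inference (PPI) combines crop cuts with field photos to estimate average yields, and it has been suggested that the method carries over to yield quantiles. A crop cut, however, is a noisy measurement of its field. We determine how short a confidence set for a quantile of the true field yields can be if it is valid for every distribution of bounded, unbiased, conditionally i.i.d. crop cuts. We evaluate length when a vision model predicts every yield exactly, and the yield density $f$ and crop cut variance $\sigma^2$ are positive and continuous at the quantile.

With $n$ randomly sampled fields and a fixed number $k\ge2$ of cuts per field, the optimal expected length has order $n^{-1/5}$, however many unlabeled photos are available. We find the exact constant and attain it with a set that is valid in finite samples. For two cuts and 95% coverage, the length is asymptotically about $2.40\,(\sigma^4/(fn))^{1/5}$. Assuming that the yield distribution function has Hölder smoothness $s\ge1$ improves the rate only to $n^{-s/(2s+3)}$. If unlimited photos are used to place $B$ cuts adaptively, with at most $k$ per field and $2\le k\le B$, the optimal length has order $(Bk)^{-1/4}$.

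## 1 Introduction

Many questions in agricultural monitoring concern the distribution of yields across fields. Low quantiles describe the farmers most exposed to a bad season, and high quantiles describe what a region can attain. Ground measurements are expensive, so it is natural to supplement them with photos.

Li et al. (2025) do this for average yields in sub-Saharan Africa. They take two random crop cuts in each sampled field, use their average as the label, and apply PPI with a computer vision model. Their estimator converges at the rate $n^{-1/2}$, with a variance that falls as the model improves. They close by suggesting that the approach extends to yield quantiles.

It does extend to quantiles of the two-cut average, for which root-$n$ methods are available (Angelopoulos et al. 2023; Takeishi, Ding, and He 2026; Kluger and Bates 2026). But variation within a field, which is harmless for the mean, changes the quantiles. We ask how far photos can take us toward quantiles of the *true* field yields. Our main result is that with randomly sampled fields and a fixed number $k\ge2$ of noisy cuts, even a perfect model gives distribution-free confidence sets whose length has order $n^{-1/5}$. The limit comes from having to verify the model with the crop cuts.

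Without predictions, a fixed number of replicates may identify only finitely many moments of the true values (Tian, Kong, and Valiant 2017). Deconvolution avoids this by assuming errors independent of the true values (Delaigle, Hall, and Meister 2008), which is implausible when a failed field gives only zeros. Other work lets the number of replicates grow. For $B$ measurements with Gaussian noise and a smooth density, Wang et al. (2022) obtain a quantile error of essentially $B^{-2/5}$ by adaptive sampling. A recent preprint (arXiv:2612.50815) obtains a Wasserstein error of order $B^{-1/3}$ with unknown noise.

Closest to our work are Lee and Barber (2021) and Johnson et al. (2024). They use repeated responses to bound the squared error of a model, and hence to cover the conditional mean of a new unit. We use the same statistic. Without weights it certifies a mean squared error of order $n^{-1/2}$, from which Markov's inequality gives a quantile interval of length $n^{-1/6}$. We find the optimal weights and prove matching lower bounds. The criterion of minimizing length at one distribution, subject to coverage at all of them, is that of Pratt (1961), Cai and Low (2004), and Armstrong and Kolesár (2018).

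Section 2 describes the data and the estimand. Section 3 gives our confidence set and the exact bound. Section 4 treats imperfect models and smooth yield distributions, Section 5 treats the placement of crop cuts, and Section 6 concludes. Proofs are in the appendices.

## 2 Data and estimand

We consider one zone and rescale crop cuts to lie in $[0,1]$. A field is a pair $(V,Q)$. Here $V$ contains the photo and any covariates, and $Q$ is the distribution of the yield in a randomly placed cut. The true yield of the field is
$$T=\int y\,Q(dy).$$
Fields are i.i.d. from a law $P$. Given $(V,Q)$, the cuts $Y_1,Y_2,\dots$ in a field are i.i.d. from $Q$. Fix $p\in(0,1)$. The estimand is
$$q(P)=\inf\{t:F_P(t)\ge p\},\qquad F_P(t)=P(T\le t).$$

Until Section 5, we observe $(V,Y_1,\dots,Y_k)$ in $n$ labeled fields and $V$ alone in $N$ further fields. The number $k\ge2$ is fixed, and $N$ may depend on $n$ in any way. We also have a fixed vision model with values in $[0,1]$, for example one trained in other zones. We write $g=g(V)$ for its prediction and $\Delta=T-g$ for its error.

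Fix $\alpha\in(0,1/2)$. A possibly randomized confidence set $\mathcal C\subset[0,1]$ is **honest** if it contains $q(P)$ with probability at least $1-\alpha$ for every $P$. Its length $|\mathcal C|$ is its Lebesgue measure.

We call $P_0$ a **perfect-photo law** if the following hold, where $q_0=q(P_0)$.

1. The distribution $Q=Q_V$ is determined by $V$. It has mean $g(V)$ and variance $\sigma^2(g(V))$.
2. The distribution function $F$ of $g(V)$ has a density $f$ near $q_0$.
3. Both $f$ and $\sigma$ are continuous at $q_0$, with positive values $f_0$ and $\sigma_0$.

An atom at zero is allowed, so yields may be zero-inflated. We write $\mathbb E_0$ for expectation under $P_0$. Our lower bounds allow the procedure to depend on $P_0$, so no further training can circumvent them.

The cuts must be recorded separately. If only their average $\bar Y$ is kept, $P_0$ is indistinguishable from a law in which each field is uniform with true yield $\bar Y$. An honest interval must then cover the quantiles of both $T$ and $\bar Y$ with probability at least $1-2\alpha$, at every sample size.

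## 3 Prediction-powered inference for quantiles

For a labeled field, define
$$\varepsilon_a=Y_a-g,\qquad \bar\varepsilon=\frac1k\sum_a\varepsilon_a,\qquad U=\binom k2^{-1}\sum_{a<b}\varepsilon_a\varepsilon_b.$$
Given $(V,Q)$, the statistics $\bar\varepsilon$ and $U$ have means $\Delta$ and $\Delta^2$. We can therefore estimate any quadratic function of $\Delta$ without bias. Our method bounds the indicator $\mathbf 1\{T\ge t\}$ by such a function.

For $x>0$, let $\rho(x)\in(0,1)$ be the unique solution of
$$x=(1-\rho)^{3/4}\rho^{-1/4}.$$
Set $\rho(x)=1$ for $x\le0$, and let $v=\sqrt{\rho(1-\rho)}$. For $x>0$ we have $\rho(x)+x\sqrt{v(x)}=1$. Hence for all real $x$ and $u$,
$$\mathbf 1\{u\ge x\}\le\left(\rho(x)+u\sqrt{v(x)}\right)^2.\tag{1}$$
This is the quadratic used to prove Cantelli's inequality, with a particular variance $v(x)$ at each distance $x$ from the threshold. Let
$$A=\int_0^\infty\rho(x)\,dx=\frac{\Gamma(3/4)^2}{\sqrt\pi}\approx0.847.$$

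We also need an upper confidence bound for a mean. Suppose $S_1,\dots,S_n$ lie in an interval of known length $R$ and have sample mean $\bar S$ and sample variance $\hat s^2$. Let $\Phi$ be the standard normal distribution function, $\eta=\alpha/(3+\log n)$, and $z_n=\Phi^{-1}(1-\alpha+2\eta)$. Define
$$\mathrm{UCB}_\alpha(S)=\bar S+\frac{z_n}{\sqrt n}\left(\hat s+R\sqrt{\frac{2\log(1/\eta)}{n-1}}\right)+\frac{R}{\eta n\sqrt\alpha}.$$

> **Algorithm 1: Confidence set for a yield quantile**
>
> 1. Let $\hat q$ be the empirical $p$-quantile of $g$ over the unlabeled photos. Put $\hat q$ in $\mathcal C$.
> 2. For each $t\in[0,1]\setminus\{\hat q\}$, set $e=\operatorname{sign}(t-\hat q)$ and $h=\min\{|t-\hat q|/A,\ n^{-1/10}\}$.
> 3. In each labeled field, set $x=e(t-g)/h$ and compute
> $$S=\rho(x)^2+2e\,\rho(x)\sqrt{v(x)}\,\frac{\bar\varepsilon}{h}+v(x)\frac{U}{h^2}.$$
> 4. Take $R=8/h^2$. Put $t$ in $\mathcal C$ if $e=1$ and $\mathrm{UCB}_\alpha(S)\ge1-p$, or if $e=-1$ and $\mathrm{UCB}_\alpha(S)\ge p$.

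The algorithm does not use $f_0$ or $\sigma_0$. Its output need not be an interval.

**Theorem 1.** *Let $P_0$ be a perfect-photo law and fix $k\ge2$. Put $z=\Phi^{-1}(1-\alpha)$ and*
$$w_n=\left(\frac{5A^4\sigma_0^4}{k(k-1)f_0\,n}\right)^{1/5},\qquad c_\alpha=\int_{\mathbb R}\Phi\left(z-|y|^{5/2}\right)dy.$$
*For any sequence $N=N_n$,*
$$\inf_{\mathcal C\ \mathrm{honest}}\mathbb E_0|\mathcal C|=(c_\alpha+o(1))\,w_n.$$
*Algorithm 1 is honest for all $n\ge2$ and $N\ge1$, and it attains this length if $N\ge n^{2/3}$. The lower bound also holds for sets whose worst-case coverage is at least $1-\alpha-o(1)$.*

Numerically $c_{0.05}\approx2.28$, which gives the constant $2.40$ in the abstract when $k=2$. Halving the length asymptotically requires 32 times as many labeled fields, compared with four times as many for the mean. The number of unlabeled photos, which drives the gain of PPI for the mean, does not even affect the constant.

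## 4 Imperfect vision models and smooth yields

We first measure the cost of model error. Let $\mathcal P(\tau)$ contain the laws that have the same distribution of $V$ as $P_0$ and satisfy $\mathbb E\Delta^2\le\tau^2$. We write $\asymp$ for equality up to positive constant factors.

**Theorem 2.** *Let $P_0$ be a perfect-photo law and fix $k\ge2$. For all large $n$, uniformly in $N$ and $\tau\in[0,1]$,*
$$\inf_{\mathcal C\ \mathrm{honest}}\ \sup_{P\in\mathcal P(\tau)}\mathbb E_P|\mathcal C|\asymp n^{-1/5}+\tau^{2/3}.$$
*The rate is attained by an interval that is tuned to $P_0$ and $\tau$ but honest for every law.*

Thus reducing the root mean squared error of the model below $n^{-3/10}$ brings no further improvement in rate.

The alternatives behind Theorem 1 put an atom at the quantile, and one might hope that excluding them restores the root-$n$ rate. For $s\ge1$ and $\ell=\lceil s\rceil-1$, let $\mathcal H(s,L)$ contain the laws for which $F_P$ is $\ell$ times differentiable on $\mathbb R$ and
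$$|F_P^{(\ell)}(t)-F_P^{(\ell)}(t')|\le L|t-t'|^{s-\ell}.$$

**Theorem 3.** *Fix $k\ge2$, $s\ge1$, and a perfect-photo law $P_0\in\mathcal H(s,L/2)$. Among sets with coverage at least $1-\alpha$ on $\mathcal H(s,L)$, for all large $n$ and uniformly in $N$,*
$$\inf_{\mathcal C}\mathbb E_0|\mathcal C|\asymp n^{-s/(2s+3)}.$$

The exponent is below $1/2$ for every finite $s$. A bounded density gives $n^{-1/5}$ again, and a Lipschitz density gives $n^{-2/7}$.

## 5 Choosing the crop cuts

We now let the photos guide data collection. Suppose the photos of an infinite i.i.d. sequence of fields are visible. A $(B,k)$-design takes at most $B$ cuts in total and at most $k$ in any field. It may choose each field using all photos and all earlier cuts.

**Theorem 4.** *Let $P_0$ be a perfect-photo law. For all large $B$, uniformly over $2\le k\le B$,*
$$\inf_{(B,k)\text{-designs}}\ \inf_{\mathcal C\ \mathrm{honest}}\mathbb E_0|\mathcal C|\asymp(Bk)^{-1/4}.$$
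*The rate is attained by an interval and a design that depends only on the photos.*

With two cuts per field, targeting improves the rate from $B^{-1/5}$ to $B^{-1/4}$. The rate $B^{-1/2}$ is attainable exactly when a constant fraction of the whole budget may be spent in one field. Our design takes many cuts in fields whose predictions are near the quantile, and fewer in fields farther away.

## 6 Summary and discussion

We have found the optimal length of distribution-free confidence sets for a quantile of true field yields when photos are perfectly informative and crop cuts are noisy. Under random sampling with a fixed number of cuts, more photos, a better model, and a Hölder smoothness assumption all fail to restore the root-$n$ rate. Changing the placement of the cuts can restore it. A survey intended for quantiles should therefore retain the individual cuts and, where possible, take photos first.

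Our length results are asymptotic. Algorithm 1 is valid in zones with 20 fields, but its remainder terms make it too conservative to be useful there. The exact constant concerns confidence sets; for connected intervals we have determined the rate but not the constant. Finally, the lower bounds at $P_0$ use coverage that is uniform over distributions, which is stronger than the pointwise asymptotic coverage common in PPI.

## References

Angelopoulos, A. N.; Bates, S.; Fannjiang, C.; Jordan, M. I.; and Zrnic, T. 2023. Prediction-powered inference. *Science* 382.

Armstrong, T. B.; and Kolesár, M. 2018. Optimal inference in a class of regression models. *Econometrica* 86.

Cai, T. T.; and Low, M. G. 2004. An adaptation theory for nonparametric confidence intervals. *Annals of Statistics* 32.

Delaigle, A.; Hall, P.; and Meister, A. 2008. On deconvolution with repeated measurements. *Annals of Statistics* 36.

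Johnson, D. D.; Tarlow, D.; Duvenaud, D.; and Maddison, C. J. 2024. Experts don't cheat: Learning what you don't know by predicting pairs. *ICML*.

Kluger, D. M.; and Bates, S. 2026. M-estimation under two-phase multiwave sampling with applications to prediction-powered inference. arXiv:2602.16933.

Lee, Y.; and Barber, R. F. 2021. Distribution-free inference for regression: Discrete, continuous, and in between. arXiv:2105.14075.

Li, H. H.; Irgau, M.; Janmohamed, N.; Rieckmann, K. S.; and Lobell, D. B. 2025. Scalable vision-guided crop yield estimation. arXiv:2511.12999.

Maurer, A.; and Pontil, M. 2009. Empirical Bernstein bounds and sample variance penalization. *COLT*.

Pratt, J. W. 1961. Length of confidence intervals. *Journal of the American Statistical Association* 56.

*Replication counts for estimating a distribution of means.* Preprint, arXiv:2612.50815.

Takeishi, S.; Ding, J.; and He, X. 2026. On prediction-powered inference for quantile regression via convolution smoothing. arXiv:2606.04128.

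Tian, K.; Kong, W.; and Valiant, G. 2017. Learning populations of parameters. *NeurIPS*.

Wang, Y.; Baharav, T. Z.; Han, Y.; Jiao, J.; and Tse, D. 2022. Beyond the best: Estimating distribution functionals in infinite-armed bandits. *NeurIPS*.

# Appendix

## A Preliminary lemmas

The positive constants $c$ and $C$ may depend on $P_0$, $p$, and $\alpha$. Outside Appendix D they may also depend on $k$, $s$, and $L$. The definition of a perfect-photo law implies
$$P_0(|g-q_0|\le u)\le Cu,\qquad |F(t)-p|\ge c|t-q_0|\qquad(u>0,\ t\in[0,1]).\tag{2}$$
We repeatedly use Pratt's identity, a consequence of Fubini's theorem:
$$\mathbb E|\mathcal C|=\int_0^1\Pr(t\in\mathcal C)\,dt.\tag{3}$$

The first lemma constructs all our alternatives. It is a variant of the splitting of a response distribution in Lee and Barber (2021, Lemma 1).

**Lemma 1.** *Draw $V$ as under $P_0$. Given $V$, draw a shift $\Delta$ with $|\Delta|\le\sigma^2(g)$, and let $m_r=\mathbb E[\Delta^r\mid V]$. With the convention $0/0=0$, set*
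$$Q(dy)=\left(1+\frac{\Delta(y-g)}{\sigma^2(g)}\right)Q_V(dy).$$
*This defines a law with $T=g+\Delta$. The likelihood ratio $\Lambda$ of one labeled observation relative to $P_0$ depends on the shift distribution only through $m_1,\dots,m_k$, and*
$$\mathbb E_0(\Lambda-1)^2=\sum_{r=1}^k\binom kr\mathbb E_0\frac{m_r^2}{\sigma^{2r}(g)}.\tag{4}$$

*Proof.* Since $|y-g|\le1$, the density is nonnegative. Integrating $1$ and $y$ gives mass one and mean $g+\Delta$. Averaging the product of $k$ densities over $\Delta$ gives
$$\Lambda=1+\sum_{\emptyset\ne I\subset\{1,\dots,k\}}\frac{m_{|I|}}{\sigma^{2|I|}(g)}\prod_{a\in I}\varepsilon_a.\tag{5}$$
Under $P_0$ and given $V$, these products are orthogonal with second moments $\sigma^{2|I|}(g)$. ∎

**Lemma 2.** *Let $S_1,\dots,S_n$, with $n\ge2$, be i.i.d. in an interval of length $R$, with mean $\mu$ and standard deviation $s_*$. Then $\Pr(\mathrm{UCB}_\alpha\ge\mu)\ge1-\alpha$, and*
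$$\mathbb E|\mathrm{UCB}_\alpha-\mu|\le C\left(\frac{s_*}{\sqrt n}+\frac{R\log n}{n}\right).\tag{6}$$
*Moreover, for $\gamma\ge CR(\log n)/n$,*
$$\Pr(\mathrm{UCB}_\alpha\ge\mu+\gamma)\le\frac{Cs_*^2}{n\gamma^2}.\tag{7}$$

*Proof.* If $s_*<R/(\eta\sqrt n)$, the last term of $\mathrm{UCB}_\alpha$ exceeds $s_*/\sqrt{\alpha n}$, and Chebyshev's inequality gives coverage.

Otherwise, the Berry–Esseen theorem and $\mathbb E|S-\mu|^3\le Rs_*^2$ give
$$\Pr(\mu-\bar S>z_ns_*/\sqrt n)\le\alpha-2\eta+R/(s_*\sqrt n)\le\alpha-\eta.$$
Theorem 10 of Maurer and Pontil (2009) states that $s_*\le\hat s+R\sqrt{2\log(1/\eta)/(n-1)}$ with probability at least $1-\eta$. A union bound gives coverage.

Finally, $\mathrm{UCB}_\alpha=\bar S+z_n\hat s/\sqrt n+O(R(\log n)/n)$, where $z_n$ is bounded and $\mathbb E\hat s^2=s_*^2$. Thus $\bar S-\mu+z_n\hat s/\sqrt n$ has second moment at most $Cs_*^2/n$, which gives (6) and (7). ∎

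**Lemma 3.** *Let $G$ be the distribution function of a law on $[0,1]$. Extend its quantile function by $G^{-1}(u)=0$ for $u\le0$ and $G^{-1}(u)=1$ for $u>1$. For $h>0$, define $r(x)=h+|x-G^{-1}(p)|$, $\psi_\pm(x)=x\pm r(x)/2$, and*
$$I(d)=\left[\psi_-(G^{-1}(p-d)),\ \psi_+(G^{-1}(p+d))\right]\cap[0,1].$$
*Then $q(P)\in I(d)$ whenever*
$$d\ge P\big(|\Delta|>r(g)/2\big)+\sup_x|P(g\le x)-G(x)|.$$
*If $G=F$, then $|I(d)|\le C(h+d)$ for all $d\ge0$.*

*Proof.* The maps $\psi_\pm$ are increasing bijections of $\mathbb R$. Unless $|\Delta|>r(g)/2$, we have $\psi_-(g)\le T\le\psi_+(g)$. Hence
$$G(\psi_+^{-1}(t))-d\le F_P(t)\le G(\psi_-^{-1}(t))+d.$$
Inverting these inequalities gives the first claim. When $G=F$, (2) gives $|F^{-1}(p\pm d)-q_0|\le Cd$, which proves the second. ∎

## B Discussion and proof of Theorem 1

The exponent arises as follows. Spreading the yields by about $h$, in a window of width $h$, moves the quantile by about $h$. If the spread has mean zero given the photo, then by (5) it leaves the distribution of each single cut unchanged. It creates a covariance of order $h^2$ between cuts in about $nh$ fields, which is undetectable until $nh\cdot h^4$ has order one. The constants in our two bounds agree because the least favorable spread makes (1) an equality.

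Integrating with respect to $\rho$ turns the following quantities into beta integrals:
$$\int_0^\infty\rho=\int_0^1u^{-1/4}(1-u)^{3/4}du=A,\qquad \int_0^\infty\rho^2=2\int_0^1u^{3/4}(1-u)^{3/4}du=\frac{3A}5.$$
Consequently $\int_0^\infty v^2=2A/5$. For $x>0$, the definition of $\rho$ also gives
$$\rho x^2=(1-\rho)v,\qquad \max(\rho^2,v^2)\le\rho\le x^{-4}.\tag{8}$$

### B.1 Lower bound

Fix $y>0$ and $\xi>0$, and put
$$t=q_0+yw_n,\qquad h=(1+\xi)yw_n/A.$$
Choose $a\in(0,1)$ with $(1+\xi)\int_a^{1/a}\rho>A$. For a field with $x=(t-g)/h\in[a,1/a]$, let
$$\Delta=\begin{cases}hx&\text{with probability }\rho(x),\\-hv(x)/x&\text{otherwise.}\end{cases}$$
Set $\Delta=0$ in all other fields. For large $n$, Lemma 1 defines a law $P_1$.

Every upward shift lands exactly at $t$. Hence $P_1(T\le t)=F(t)>p$, while for large $n$
$$P_1(T<t)=p+f_0yw_n-f_0h\int_a^{1/a}\rho+o(w_n)<p.$$
Therefore $q(P_1)=t$.

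By (8), the perturbed fields have $m_1=0$ and $m_2=h^2v(x)$. They also have $m_r=O(h^r)$, and their total probability is $O(h)$. Equation (4) gives
$$n\,\mathbb E_0(\Lambda-1)^2=(1+o(1))\,n\binom k2\frac{f_0h^5}{\sigma_0^4}\int_a^{1/a}v^2\ \longrightarrow\ \delta^2,$$
where $0<\delta^2\le(1+\xi)^5y^5$ by the definition of $w_n$.

Under $P_0$, the variables $\Lambda_i-1$ are i.i.d. and centered, and by (5) they are uniformly $O(h^2)$. The unlabeled photos have the same law under $P_0$ and $P_1$, so the full likelihood ratio is $\mathcal L=\prod_i\Lambda_i$. A second-order expansion of the logarithm and the Lindeberg theorem give $\log\mathcal L\Rightarrow\mathcal N(-\delta^2/2,\delta^2)$ under $P_0$. By Le Cam's third lemma, the limit under $P_1$ is $\mathcal N(\delta^2/2,\delta^2)$.

Let $\log b=\delta^2/2-z\delta$. For every event $E$, the Neyman–Pearson inequality gives
$$bP_0(E)-P_1(E)\ge bP_0(\mathcal L>b)-P_1(\mathcal L>b)\longrightarrow b\,\Phi(z-\delta)-(1-\alpha).$$
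Take $E=\{t\in\mathcal C\}$, for which $P_1(E)\ge1-\alpha-o(1)$. Letting $n\to\infty$ and then $\xi\downarrow0$ yields
$$\liminf_nP_0(q_0+yw_n\in\mathcal C)\ge\Phi(z-|y|^{5/2}).$$
For $y<0$, the reflected construction moves mass down onto $t$ and gives the same bound. Equation (3) and Fatou's lemma now give $\liminf_n\mathbb E_0|\mathcal C|/w_n\ge c_\alpha$.

### B.2 Coverage of Algorithm 1

Condition on the unlabeled photos and take $t=q(P)$. If $t=\hat q$, it is covered. If $t>\hat q$, then (1) gives
$$\mathbb E[S\mid V,Q]=\left(\rho(x)+\sqrt{v(x)}\,\Delta/h\right)^2\ge\mathbf 1\{T\ge t\},$$
so $\mathbb ES\ge1-p$. If $t<\hat q$, the same argument gives $\mathbb ES\ge P(T\le t)\ge p$. In both cases $|S|\le(1+1/h)^2\le4/h^2$, so Lemma 2 shows that $t$ is retained with probability at least $1-\alpha$.

### B.3 Length of Algorithm 1

Suppose $N\ge n^{2/3}$. By (2) and Hoeffding's inequality,
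$$P_0(|\hat q-q_0|>n^{-1/4})\le2e^{-cn^{1/6}}=o(w_n).$$
It therefore suffices to work conditionally along an arbitrary sequence of values with $|\hat q-q_0|\le n^{-1/4}$. We treat $t=\hat q+u$ with $u>0$; the other side is symmetric.

Under $P_0$ and given $V$, the statistics $\bar\varepsilon$ and $U$ are centered and uncorrelated. Their variances are $\sigma^2(g)/k$ and $\sigma^4(g)/\binom k2$. As $t\to q_0$ and $h\to0$, a change of variables gives
$$\begin{aligned}\mathbb E_0S&=\mathbb E_0\rho(x)^2=1-F(t)+\left(\tfrac{3A}5+o(1)\right)f_0h,\\ \operatorname{Var}_0S&=\frac{\mathbb E_0[v(x)^2\sigma^4(g)]}{\binom k2h^4}+O(h^{-2})=\left(\tfrac{2A}5+o(1)\right)\frac{f_0\sigma_0^4}{\binom k2h^3}.\end{aligned}$$
Here, by (8), fields with $g$ below a fixed neighborhood of $q_0$ contribute only $O(h^4)$ to the expectations of $\rho^2$ and $v^2$.

Let $\gamma=1-p-\mathbb E_0S$ and fix $\xi>0$. Uniformly for $\xi w_n\le u\le An^{-1/10}$, we have $h=u/A$ and hence
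$$\gamma=\left(\tfrac25+o(1)\right)f_0u,\qquad \frac{n\gamma^2}{\operatorname{Var}_0S}=(1+o(1))\left(\frac u{w_n}\right)^5.\tag{9}$$

First take $u=yw_n$ with $y>0$ fixed, and write $s_*^2=\operatorname{Var}_0S$. Then $R/(s_*\sqrt n)=O(n^{-2/5})$, so $\bar S$ is asymptotically normal by Berry–Esseen. The bound $\operatorname{Var}(\hat s^2)\le CR^2s_*^2/n$ gives $\hat s/s_*\to1$ in probability. The remainder terms in $\mathrm{UCB}_\alpha$ are $o(s_*/\sqrt n)$, and $z_n\to z$. Therefore
$$P_0(\hat q+yw_n\in\mathcal C\mid\hat q)\longrightarrow\Phi(z-y^{5/2}).$$

For $w_n\le u\le An^{-1/10}$, equations (7) and (9) bound the retention probability by $C(w_n/u)^5$.

For larger $u$, the bandwidth is fixed at $n^{-1/10}$ and $\mathbb E_0S$ is nonincreasing in $t$. Thus $\gamma\ge cn^{-1/10}$. Since $s_*^2\le R^2\le Cn^{2/5}$, equation (7) bounds the retention probability by $Cn^{-2/5}=o(w_n)$.

Dominated convergence in (3) gives $\mathbb E_0|\mathcal C|/w_n\to c_\alpha$.

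If $N<n^{2/3}$, treat $\lceil n^{2/3}\rceil$ labeled fields as unlabeled. This changes $w_n$ by a factor tending to one, which proves the formula for every $N$. ∎

## C Proofs of Theorems 2 and 3

### C.1 Imperfect vision models

*Upper bound.* Use Lemma 3 with $G=F$ and $h=n^{-1/5}+\tau^{2/3}$. Let $S=4U/r(g)^2$, which lies in an interval of length $8/h^2$. This is the weighted pair statistic of Johnson et al. (2024) with a particular weight. By Markov's inequality,
$$\mathbb E_PS=4\,\mathbb E_P[\Delta^2/r(g)^2]\ge P(|\Delta|>r(g)/2).$$
Let $\hat G$ be the empirical distribution function of the labeled predictions. Report $I(d)$ with
$$d=\max\{0,\mathrm{UCB}_{\alpha/2}(S)\}+\|\hat G-F\|_\infty+\sqrt{\log(4/\alpha)/(2n)}.$$
Lemmas 2 and 3 and the Dvoretzky–Kiefer–Wolfowitz inequality show that this interval is honest.

For $P\in\mathcal P(\tau)$ we have $\mathbb E_PS\le4\tau^2/h^2\le4h$. By (2), $\operatorname{Var}_PS\le16\,\mathbb E\,r(g)^{-4}\le Ch^{-3}$. Also $\mathbb E\|\hat G-F\|_\infty\le Cn^{-1/2}$. Since $nh^5\ge1$, equation (6) gives $\mathbb Ed\le Ch$. The expected length is therefore at most $Ch$.

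*Lower bound.* Theorem 1 gives the term $n^{-1/5}$, because $P_0\in\mathcal P(\tau)$. For the other term, let $L_m$ be the Legendre polynomial of an odd degree $m>k$. On $[-1,1]$ it is bounded in absolute value by one and orthogonal to all polynomials of degree at most $k$. Put $M(x)=\frac12\int_{-1}^xL_m$. Then
$$M(0)=\frac{L_{m+1}(0)-L_{m-1}(0)}{2(2m+1)}\ne0,$$
because the two values in the numerator have opposite signs. Choose $a\in(0,1/4)$ such that $M(x)/M(0)\ge1/2$ for $|x|\le2a$.

Let $W=\{|g-q_0|\le ah\}$. On $W$, draw $\Delta/h$ from the density $(1+\zeta L_m)/2$ on $[-1,1]$, where $|\zeta|\le1/2$. Elsewhere set $\Delta=0$. By Lemma 1, the resulting laws $P^\zeta$ all give the same distribution of the data. They satisfy $\mathbb E\Delta^2\le Ch^3$, so they lie in $\mathcal P(\tau)$ if $h=c\tau^{2/3}$ with $c$ small.

For $|t-q_0|\le ah$, as $h\to0$,
$$F_{P^\zeta}(t)=p+af_0(t-q_0)+o(h)+\zeta\,\mathbb E\left[M\left(\frac{t-g}h\right)\mathbf 1_W\right].$$
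The $o(h)$ term is uniform in $t$ and does not depend on $\zeta$. The coefficient of $\zeta$ is at least a constant times $h$ in absolute value. So for small $c'>0$ and every $|t-q_0|\le c'h$, some admissible $\zeta$ gives $F_{P^\zeta}(t)=p$. This distribution function is strictly increasing near $t$, so $q(P^\zeta)=t$.

Every such $t$ must therefore be covered with probability at least $1-\alpha$ under the common distribution of the data. By (3), the expected length is at least $2(1-\alpha)c'h$. ∎

### C.2 Smooth yields

Put $h=n^{-1/(2s+3)}$.

*Lower bound.* Let $\phi$ be a smooth probability density supported in $[-2,-1]$, and let $0\le\zeta\le\zeta_0$ for a small constant $\zeta_0$. Select a field with probability
$$\zeta h^{s-1}\phi\big((g-q_0)/h\big)/f(g),$$
interpreted as zero outside the support of the numerator. In selected fields set $\Delta=\pm3h$ with a fair sign, and elsewhere set $\Delta=0$. For large $n$, Lemma 1 gives a law $P^\zeta$ with
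$$F_{P^\zeta}(t)=F(t)+\zeta h^s\Psi\big((t-q_0)/h\big).$$
Here $\Psi$ is a fixed smooth function with compact support that equals $-1/2$ on $[-1,1]$. The perturbation has Hölder seminorm at most $C\zeta$, so $P^\zeta\in\mathcal H(s,L)$ if $\zeta_0$ is small.

Each $t\in[q_0,q_0+c\zeta_0h^s]$ equals $q(P^\zeta)$ for $\zeta=2(F(t)-p)/h^s\le\zeta_0$. Furthermore, $m_1=0$, and for $r\ge2$ the moments $m_r$ are $O(\zeta h^{s-1+r})$ and vanish outside a set of probability $O(h)$. Thus (4) gives
$$n\,\mathbb E_0(\Lambda-1)^2\le C\zeta_0^2\,nh^{2s+3}=C\zeta_0^2.$$
This bounds the Kullback–Leibler divergence between the two distributions of the data. By Pinsker's inequality, their total variation distance is at most $1/4$ for small $\zeta_0$. Each such $t$ is then covered with $P_0$-probability at least $1/4$, and (3) gives $\mathbb E_0|\mathcal C|\ge ch^s$.

*Upper bound.* Let $K$ be a smooth kernel supported in $[-1,1]$, with integral one and vanishing moments of orders $1,\dots,\ell$. Define $\varphi_t(x)=\int_{-\infty}^{(t-x)/h}K$. Since $\mathbb E_P\varphi_t(T)=\int K(u)F_P(t-hu)\,du$, Taylor's theorem gives
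$$|\mathbb E_P\varphi_t(T)-F_P(t)|\le C_1h^s\qquad(P\in\mathcal H(s,L)).$$
We also have
$$|\varphi_t(g+\Delta)-\varphi_t(g)-\varphi_t'(g)\Delta|\le\frac{C_2\Delta^2}{(h+|t-g|)^2}.$$
If $|t-g|\le2h$, this follows from $\|\varphi_t''\|_\infty\le Ch^{-2}$. Otherwise $\varphi_t'(g)=0$, so the left side is bounded, and it vanishes unless $|\Delta|\ge|t-g|-h\ge(h+|t-g|)/3$.

Define
$$S^\pm=\varphi_t(g)+\varphi_t'(g)\bar\varepsilon\pm\frac{C_2U}{(h+|t-g|)^2}.$$
Then $\mathbb E_PS^-\le\mathbb E_P\varphi_t(T)\le\mathbb E_PS^+$. Retain $t$ if
$$\mathrm{UCB}_{\alpha/2}(S^+)\ge p-C_1h^s\quad\text{and}\quad\mathrm{UCB}_{\alpha/2}(-S^-)\ge-p-C_1h^s.$$
Since $F_P(q(P))=p$ on $\mathcal H(s,L)$, Lemma 2 gives the required coverage.

Under $P_0$, both statistics have mean within $C_1h^s$ of $F(t)$. Their ranges are $O(h^{-2})$. Their variances are $O(h^{-3})$, because a bounded function with Hölder smoothness $s\ge1$ is Lipschitz. Using $1/(nh^3)=h^{2s}$, equations (2) and (7) give
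$$P_0(t\in\mathcal C)\le Ch^{2s}/|t-q_0|^2\qquad\text{for }|t-q_0|\ge Ch^s.$$
Integrating gives $\mathbb E_0|\mathcal C|\le Ch^s$. ∎

## D Discussion and proof of Theorem 4

An adaptive design can return to fields whose early cuts look surprising, so (4) no longer applies. For the lower bound we instead control the total amount learned about hidden signs attached to the fields. For the upper bound we use an exponential inequality for $U$ that improves with the number of cuts.

### D.1 Lower bound

Let $h=c_1(Bk)^{-1/4}$ with $c_1$ small, and take $t\in(q_0,q_0+h/4)$. Give the fields independent fair signs $s_i$. Set $\Delta_i=s_i(t-g_i)$ if $g_i\in[t-h,t)$, and $\Delta_i=0$ otherwise. For large $B$, the law $P_1$ from Lemma 1 satisfies
$$P_1(T<t)=\tfrac12\{F(t)+F(t-h)\}<p<F(t)=P_1(T\le t).$$
Hence $q(P_1)=t$.

Condition on all photos and on the random seed of the design. Let $m_{i,b}$ be the posterior mean of $s_i$ under $P_1$ after $b$ cuts, held constant if the design has stopped. For each $i$, this is a martingale starting at zero. The posterior factorizes over fields because the design uses only observed data.

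Suppose the next cut is in a perturbed field with current posterior mean $m$. Its density relative to $Q_V$ is $1+m\,a(y)$, where
$$a(y)=(t-g)(y-g)/\sigma^2(g).$$
For large $B$ we have $|a|\le1/2$ and $\int a^2dQ_V\le\beta:=2h^2/\sigma_0^2$. The conditional Kullback–Leibler divergence of this cut is at most its chi-square divergence, and hence at most $\beta m^2$.

Bayes' rule updates $m$ to $m'=(m+a)/(1+ma)$, so
$$\mathbb E_1[(m'-m)^2\mid\text{past}]=\int\frac{a^2(1-m^2)^2}{1+ma}\,dQ_V\le2\beta.$$
No other posterior changes, and cuts in unperturbed fields contribute nothing. Summing over the $B$ steps gives
$$\sum_i\mathbb E_1m_{i,B}^2\le2\beta B.$$

For $j\le k$, let $\nu_{ij}$ be the time just before the $j$th cut in field $i$, or $B$ if there is no such cut. This is a stopping time, so $\mathbb E_1m_{i,\nu_{ij}}^2\le\mathbb E_1m_{i,B}^2$. By the chain rule, the divergence between the two distributions of the data is at most
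$$\beta\sum_i\sum_{j=1}^k\mathbb E_1m_{i,\nu_{ij}}^2\le2\beta^2Bk=8c_1^4/\sigma_0^4.$$
For small $c_1$, Pinsker's inequality and honesty give $P_0(t\in\mathcal C)\ge1/4$. Equation (3) yields $\mathbb E_0|\mathcal C|\ge h/16$.

### D.2 Upper bound

We first show that for any field with $k\ge2$ cuts and any $0\le\lambda\le k/2$,
$$\mathbb E[e^{-\lambda U}\mid V,Q]\le\exp\left(-\frac{\lambda\Delta^2}2+\frac{\lambda^2}{2k^2}\right).\tag{10}$$
Condition on $(V,Q)$ and write $U=\Delta^2+2\Delta(\bar Y-T)+U_0$, where $U_0$ averages $(Y_a-T)(Y_b-T)$ over pairs. Then $U_0$ is centered and $\operatorname{Var}U_0\le1/(4k^2)$. Since the cuts lie in $[0,1]$,
$$U_0=(\bar Y-T)^2-\frac{\sum_a(Y_a-\bar Y)^2}{k(k-1)}\ge-\frac1{2k}.$$
The inequality $e^x\le1+x+x^2$ for $x\le1$ gives $\mathbb Ee^{-2\lambda U_0}\le e^{\lambda^2/k^2}$. Hoeffding's lemma gives
$$\mathbb Ee^{-4\lambda\Delta(\bar Y-T)}\le e^{2\lambda^2\Delta^2/k}\le e^{\lambda\Delta^2}.$$
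The Cauchy–Schwarz inequality now proves (10).

*The design.* The infinite sequence of photos determines the distribution function $G$ of $g$ almost surely. Use this $G$ in Lemma 3, with $h=(Bk)^{-1/4}$. For $j\ge0$, let $r_j=2^jh$, and let stratum $j$ contain the fields with $r_j\le r(g)<2r_j$. Denote its probability by $p_j$. We consider only strata with $p_j>0$, all of which have $r_j\le2$.

Take $k_j$ cuts in each of the first $n_j$ fields of stratum $j$, and assign these fields the weight $\lambda_j$, where
$$k_j=\max\{2,\lfloor k2^{-3j/2}\rfloor\},\qquad n_j=\lceil B2^{-j/4}/k_j\rceil,\qquad \lambda_j=\frac1{3n_jr_jh}.$$
There are $O(\log B)$ strata and $k\le B$. The total number of cuts is therefore at most $\sum_j(B2^{-j/4}+k_j)\le C_0B$ for an absolute constant $C_0$.

Since $n_jk_j\ge B2^{-j/4}$ and $k_j\ge k2^{-3j/2}/2$,
$$\frac{n_j\lambda_j^2}{k_j^2}=\frac{Bk}{9\cdot4^jn_jk_j^2}\le\frac29\,2^{-j/4}.\tag{11}$$
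These terms sum to at most $2$, and (11) also gives $\lambda_j\le k_j/2$.

If $k_j>2$, then $n_j\ge2^{5j/4}$. If $k_j=2$, then $2^j\le2/h\le2\sqrt B$ gives $n_j\ge2^{7j/4}/8$. In both cases
$$\lambda_jr_j^2=2^j/(3n_j)\le8/3.$$

*Coverage.* Let $b_j=P(|\Delta|>r(g)/2\mid\text{stratum }j)$. By (10) and the inequality $1-e^{-x}\ge x/2$ on $[0,1]$, a field from stratum $j$ satisfies
$$\mathbb Ee^{-\lambda_jU}\le\exp\left(\frac{\lambda_j^2}{2k_j^2}-\frac{\lambda_jr_j^2b_j}{16}\right).$$
Let $W$ be the sum of $\lambda_jU$ over all sampled fields. Independence and (11) give
$$\mathbb Ee^{-W}\le\exp\left(1-\frac1{48h}\sum_jr_jb_j\right).$$
By Markov's inequality, with probability at least $1-\alpha$,
$$\sum_jp_jb_j\le d:=48h\left(\max_j\frac{p_j}{r_j}\right)\max\{0,\ W+1+\log(1/\alpha)\}.$$
The left side equals $P(|\Delta|>r(g)/2)$. Lemma 3 therefore shows that $I(d)$ is honest.

*Length.* Under $P_0$, equation (2) gives $p_j\le Cr_j$. Also $U=U_0$, so $\mathbb E_0W=0$ and $\operatorname{Var}_0W\le1$ by (11). Hence $\mathbb E_0d\le Ch$ and $\mathbb E_0|I(d)|\le Ch$.

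To respect the budget, run this design with $B'=\lfloor B/C_0\rfloor$ and $k'=\min(k,B')$ in place of $B$ and $k$. This changes the length bound by at most a constant factor. ∎
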